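# When spatial tail dependence survives temporal dynamics: site-wise models for space-time extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A space-time model for extremes can be built by running a time series model at every site and linking the sites through spatial innovations and, possibly, a common factor. We determine the extremal dependence of all such models under two assumptions. The dynamics is monotone and the same at every site. The innovations are independent over time, asymptotically dependent in space, and have maximal correlation below one. For any finite set of space-time points involving at least two sites, and at every threshold, the tail dependence coefficient then lies between two fixed powers of an index computed at a single site. Hence asymptotic dependence survives if and only if a non-vanishing share of extremes can be predicted from the common factor and a bounded number of innovations. In particular, a Gaussian autoregression with positive coefficient driven by Brown–Resnick fields is asymptotically independent in space, and we find its exact decay exponent. A second result allows arbitrary, state-dependent coupling of the innovations. If two sites follow the same such autoregression and neither helps to predict the other, their stationary copula can be neither Brown–Resnick nor a non-degenerate asymptotically dependent Huser–Wadsworth copula.

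## 1. Introduction

Environmental extremes may behave differently in space and in time. For daily rainfall in North Brabant, Bortot and Gaetan (2024) and Dell'Oro and Gaetan (2024) report asymptotic dependence between stations and asymptotic independence between days. Two strategies are available for building processes with such mixed behaviour.

The first uses a common factor. Dell'Oro and Gaetan (2024) extend the scale mixture of Huser and Wadsworth (2019) to $R(t)^\delta W(s,t)^{1-\delta}$ and derive its dependence classes by the methods of Engelke et al. (2019). Li et al. (2026) use four components and obtain the classes of a simplified version.

The second strategy feeds spatially dependent innovations into a time series model at each site. Davis and Mikosch (2008) study heavy-tailed linear dynamics, and Bortot and Gaetan (2024) use a Gaussian autoregression to obtain asymptotic independence in time. One would like the time series to set the temporal class and the innovations to set the spatial class.

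The results cited above rely on an explicit formula for the process. They do not say, for general dynamics, whether the spatial dependence of the innovations reaches the output. Nor do they say whether some other mechanism can take the place of a common factor or a dominant shock.

We answer both questions for monotone site-wise dynamics, which may be nonlinear and have infinite memory. The innovations are assumed to be independent over time and asymptotically dependent in space, with maximal correlation below one. Theorem 1 bounds the tail dependence coefficient of any configuration with at least two sites, above and below, by powers of a single-site index. Asymptotic dependence survives exactly when a non-vanishing share of extremes is predictable from the common factor and boundedly many innovations. Thus the spatial class is decided by the single-site model.

Theorem 2 gives an observable form of this criterion for monotone Markov chains that are asymptotically independent in time. Theorem 3 gives decay rates for Gaussian linear dynamics with nonnegative weights. Theorems 4 and 5 drop the assumptions on the innovations. For a Gaussian autoregression in which no site helps to predict another, they exclude the standard asymptotically dependent spatial laws under any coupling.

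The proof of Theorem 1 uses noise stability. Its upper bound rests on the tensorization of maximal correlation (Witsenhausen, 1975; Mossel, 2010) and on global hypercontractivity. The latter is due to Keevash et al. (2024), who showed that a rare noise-stable event becomes likely after fixing a few coordinates, extending work of Friedgut and Bourgain (Friedgut, 1999). Within extreme value theory, Bai and Duker (2025) prove asymptotic independence for functions of two Gaussian spaces with maximal correlation below one.

The lower bound needs an inequality that appears to be new (Lemma A.2). Reverse hypercontractivity (Mossel et al., 2013) bounds a joint probability below by a power of the marginal probability, which is too weak to detect asymptotic dependence.

Section 2 defines the models and states the main theorem. Section 3 treats Markov and Gaussian dynamics, Section 4 treats arbitrary couplings, and Section 5 concludes. Proofs are in the appendices.

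## 2. Site-wise models for space-time extremes

### 2.1. Dependence classes

Let $X(s,t)$, $s\in\mathcal S$, $t\in\mathbb Z$, have standard uniform margins. For a finite set $\mathcal D$ of space-time points, put
$$
\chi_{\mathcal D}(u)=\frac{\Pr\{X(s,t)>u\text{ for all }(s,t)\in\mathcal D\}}{1-u}.
$$
We call $\mathcal D$ asymptotically dependent (AD) if $\liminf_{u\to1}\chi_{\mathcal D}(u)>0$, and asymptotically independent (AI) if $\chi_{\mathcal D}(u)\to0$. "In space" refers to two sites at one time, and we then write $\chi(u)$. "In time" refers to two consecutive times at one site.

Set $\ell(u)=\log\{1/(1-u)\}$. The coefficient $\eta$ of Ledford and Tawn (1996) is given by $1/\eta=1-\lim_{u\to1}\log\chi(u)/\ell(u)$ when the limit exists. We write $a\asymp b$ if $a/b$ stays between two positive constants.

### 2.2. Model definition

Let $U(\cdot,j)$, $j\in\mathbb Z$, be independent spatial fields with uniform margins, called the innovations. Let $R$ be any random element independent of them, for instance a whole time series. We consider
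$$
X(s,t)=F_t\{R,(U(s,j))_{j\in\mathbb Z}\},\tag{1}
$$
where each $F_t$ is measurable and nondecreasing in the innovations. No stationarity or regularity of the tails is required.

For distinct sites $s_1,\dots,s_d$ we use two conditions.

**(A1)** There is $\theta>0$ such that $\Pr\{\min_i U(s_i,j)>u\}\ge\theta(1-u)$ for all $j$ and all $u\in(0,1)$.

**(A2)** There is $\kappa<1$ such that $\operatorname{corr}[f\{U(s_i,j)\},g\{U(s_{i'},j)\}]\le\kappa$ for all $j$, all $i\neq i'$ and all non-constant square-integrable $f,g$.

For identically distributed innovations, (A1) says exactly that they are jointly AD at the $d$ sites.

Condition (A2) is compatible with strong tail dependence. Consider a max-stable pair with spectral vector $(\Theta_1,\Theta_2)$, where $\Theta_i\ge0$ and $\mathrm E\Theta_i=1$. By Lemma B.1 its maximal correlation is at most
$$
h=\mathrm E\sqrt{\Theta_1\Theta_2},\tag{2}
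$$
and $h<1$ unless the pair is perfectly dependent. For a Brown–Resnick pair, $h=e^{-\Gamma/8}$, where $\Gamma\in(0,\infty)$ is the variance of the underlying Gaussian increment. Such fields satisfy both conditions at any finite set of sites.

### 2.3. Dependence properties

Fix one site $s$. For a finite set $J\subset\mathbb Z$ write $U_J=(U(s,j))_{j\in J}$. For a finite set of times $\mathcal T$, let
$$
A=A_{\mathcal T}(u)=\{X(s,t)>u\text{ for all }t\in\mathcal T\}.
$$
Define the *shock index*
$$
\beta_{\mathcal T}(u)=\frac1{1-u}\,\mathrm E\Big[\mathbf 1_A\sup_{J\text{ finite}}2^{-|J|}\Pr(A\mid R,U_J)\Big]\in[0,1].\tag{3}
$$
It measures how well an extreme can be explained, in hindsight, by the common factor and a few innovations. Each innovation used costs a factor of two, and the best set $J$ may depend on the realization. The index does not involve the spatial law of the innovations. We write $\beta(u)$ when $\mathcal T$ is a single time.

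**Theorem 1.** *Let $X$ follow (1). Let the finite set $\mathcal D$ involve exactly the sites $s_1,\dots,s_d$, with $d\ge2$, and the set of times $\mathcal T$. Under (A1) and (A2),*
$$
\beta_{\mathcal T}(u)^{C}\le\chi_{\mathcal D}(u)\le\beta_{\mathcal T}(u)^{c}\qquad\text{for every }u\in(0,1).\tag{4}
$$
*The exponent $C<\infty$ depends only on $(d,\theta)$, and $c>0$ only on $(d,\kappa)$. The lower bound needs only (A1), and the upper bound only (A2).*

*Consequently, $\mathcal D$ is AD if and only if there are $k<\infty$ and $\epsilon>0$ such that, for all $u$ close to $1$,*
$$
\Pr\Big[A\cap\big\{\Pr(A\mid R,U_J)\ge\epsilon\text{ for some }J\text{ with }|J|\le k\big\}\Big]\ge\epsilon(1-u).\tag{5}
$$

Under (A1) and (A2), the order of $\log\chi_{\mathcal D}(u)$ depends only on the single-site model and the times involved. Replacing the innovation copula by any other that satisfies the two conditions cannot change the dependence class, or whether $\eta=1$. Neither can moving the sites or adding more of them.

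Condition (5) contains the two familiar mechanisms. A single big jump corresponds to $k=1$, and a dominant common factor to $k=0$. For example, take $R(t)^\delta W(s,t)^{1-\delta}$ with standard Pareto factors and $\delta>1/2$. A limiting share $(2\delta-1)/\delta$ of its exceedances is guaranteed by $R(t)$ alone. Theorem 1 shows that, within (1), every AD mechanism combines the common factor with boundedly many shocks.

The necessity of such a mechanism does not depend on monotonicity. Let two sites use arbitrary measurable maps, possibly different ones. Under (A2), inequalities (A.1) and (A.2) and Lemma A.1 show that the pair is AI as soon as $\beta(u)\to0$ at one of the sites.

## 3. Markov and Gaussian dynamics

In this section there is no common factor, and
$$
X(s,t)=F\{U(s,t),U(s,t-1),\dots\}
$$
with $F$ nondecreasing. Conditions (A1) and (A2) are assumed for the two sites under study.

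### 3.1. Markov dynamics

**Theorem 2.** *Suppose that $X(s,t)=\Psi\{X(s,t-1),U(s,t)\}$ with $\Psi$ nondecreasing in both arguments, and that $X$ is AI in time. Then $X$ is AI in space if and only if*
$$
\lim_{u\to1}\Pr\{X(s,t-1)\le w\mid X(s,t)>u\}=0\quad\text{for every }w<1.\tag{6}
$$
*If the lower limit in (6) is positive for some $w<1$, then $X$ is AD in space.*

In these models, AD in space and AI in time can coexist only if a positive share of the most extreme days follows an ordinary day. This property can be examined on the record of one station.

### 3.2. Gaussian dynamics

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $v=\Phi^{-1}(u)$. Consider
$$
\Phi^{-1}\{X(s,t)\}=\sum_{j\ge0}a_j\,\Phi^{-1}\{U(s,t-j)\},\qquad a_j\ge0,\quad\sum_j a_j^2=1.\tag{7}
$$

**Theorem 3.** *(a) For model (7) and $v\ge1$,*
$$
-\log\chi(u)\asymp\sum_{j\ge0}\min(1,a_j^2v^2).
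$$
*Hence $\eta=1$ always. The process is AD in space if only finitely many $a_j$ are nonzero, and AI in space otherwise.*

*(b) Let $a_j=(1-\rho^2)^{1/2}\rho^j$ with $0<\rho<1$. Let the innovation pairs have a common exchangeable max-stable copula, with $0<h<1$ in (2). Then*
$$
\chi(u)=\ell(u)^{-\gamma+o(1)},\qquad\gamma=\frac{\log h}{2\log\rho}.
$$
*For Brown–Resnick innovations, $\gamma=\Gamma/\{16\log(1/\rho)\}$.*

Any positive autoregressive coefficient therefore destroys asymptotic dependence in space. The decay is only logarithmic in the return period, so it would be hard to detect by simulation.

Part (b) also shows that powers are unavoidable in (4). As $\Gamma$ varies, $\beta(u)$ is unchanged while $\gamma$ takes every positive value.

Table 1 collects examples. In each row, $\xi_t$ is an increasing transform of $U(s,t)$, and $X$ is $Z$ transformed to uniform margins.

| Dynamics at each site | Law of $\xi_t$ | Time | Space | $-\log\chi(u)$ |
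|---|---|---|---|---|
| $Z_t=\max(\rho Z_{t-1},\xi_t)$ | Fréchet | AD | AD | $O(1)$ |
| $Z_t=\rho Z_{t-1}+\xi_t$ | exponential | AI | AD | $O(1)$ |
| (7), finitely many $a_j\ne0$ | normal | AI | AD | $O(1)$ |
| $Z_t=\rho Z_{t-1}+\xi_t$ | normal | AI | AI | $\asymp\log\ell(u)$ |
| (7), $a_j\asymp (j+1)^{-b}$, $b>1/2$ | normal | AI | AI | $\asymp\ell(u)^{1/(2b)}$ |
| $Z_t=\max(Z_{t-1},0)+\xi_t$ | bounded | AD | AI | $\asymp\ell(u)$ |

*Table 1. Extremal dependence under any innovations satisfying (A1) and (A2), with $0<\rho<1$. In the last row, $\xi_t$ has a continuous law on $[-1,1]$ with $\mathrm E\xi_t<0$ and $\Pr(\xi_t>0)>0$.*

## 4. Models with arbitrary coupling

One might try to escape Theorems 2 and 3 by letting the innovation copula depend on the current state, or approach perfect dependence in the tail. We now drop (1), (A1) and (A2).

Let $(X_1,X_2)$ and $(Y_1,Y_2)$ be the values at two sites on consecutive days. Assume that the two pairs have the same law, with uniform margins, and put $\bar C(x,y)=\Pr(X_1>1-x,X_2>1-y)$. Consider the following conditions.

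**(B1)** For each $p\in(0,1)$ there is a nondecreasing function $q_p$ such that $\Pr(Y_i>1-p\mid X_1,X_2)=q_p(X_i)$ for $i=1,2$.

**(B2)** For some $\tau>0$ and $K<\infty$, and all $x,y\in[0,1]$,
$$
|\bar C(x,y)-\Lambda(x,y)|\le K\max(x,y)^{1+\tau}.
$$
Here $\Lambda(x,y)=\mathrm E\min(x\Theta_1,y\Theta_2)$ for a spectral vector with $\Pr(\Theta_1\Theta_2>0,\ \Theta_1\ne\Theta_2)>0$.

**(B3)** With the same $\tau$ and some $\epsilon>0$, as $p\to0$,
$$
\mathrm E\{(1-X_1)^\tau\mid Y_1>1-p\}=O\big[\{\log(1/p)\}^{-2-\epsilon}\big].
$$

Condition (B1) says that the sites share a monotone transition law and that neither helps to predict the other. For Gaussian fields, this kind of screening corresponds to a separable covariance (O'Hagan, 1998).

Condition (B2) says that the spatial pair is AD and approaches its limit at a power rate. It holds for Brown–Resnick pairs. It also holds for $R^\delta W(s)^{1-\delta}$ with standard Pareto factors and $1/2<\delta<1$, unless $W(s_1)=W(s_2)$ almost surely (Appendix C).

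Condition (B3) is a quantitative form of (6).

**Theorem 4.** *Under (B1)–(B3), the pair $(X_1,Y_1)$ is AD.*

For Gaussian dynamics there is also a restriction that needs no rate of convergence.

**Theorem 5.** *Let $(Z_1(t),Z_2(t))$ be stationary, with*
$$
Z_i(t)=\rho Z_i(t-1)+(1-\rho^2)^{1/2}\varepsilon_i(t),\qquad 0<\rho<1.
$$
*Suppose that each $\varepsilon_i(t)$ is standard normal given the past of both series. Their conditional copula is arbitrary.*

*(a) The copula of $(Z_1(t),Z_2(t))$ does not satisfy (B2).*

*(b) If this copula is in the domain of attraction of the Brown–Resnick pair with parameter $\Gamma$, then $|Z_1(t)-Z_2(t)|\le\sqrt\Gamma$ almost surely. In particular, it does not have full support.*

The restriction on $(\Theta_1,\Theta_2)$ in (B2) is needed. Two autoregressions that coincide with probability $1/2$, and are otherwise independent, have $\Lambda(x,y)=\min(x,y)/2$.

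A related question, which copulas can couple two Brownian motions, is studied by Jaworski and Krzywda (2013) through a partial differential equation.

## 5. Conclusions

In monotone site-wise models satisfying (A1) and (A2), the temporal dynamics and the spatial dependence class cannot be chosen separately. Spatial asymptotic dependence requires extremes that are explained by a common factor and a bounded number of shocks. This gives a structural reason for the factor $R(t)$ of Dell'Oro and Gaetan (2024): it can supply spatial asymptotic dependence when the local dynamics builds extremes gradually.

The exponents in (4) are not optimized. The results do not cover dynamics in which sites exchange information, as under advection or diffusion. Estimation of the shock index from data is also left open.

## Appendix A. Proof of the dependence properties (general dynamics)

Write $U=(U_j)$ for the innovation sequence at one site and $U^i$ for the sequence at $s_i$. A function of $(R,U)$ is called increasing if it is nondecreasing in $U$. Unmarked norms are $L^2$ norms. Let $E_j$ integrate out $U_j$, and put $E_J=\prod_{j\in J}E_j$ and $L_J=\prod_{j\in J}(I-E_j)$.

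Let $T_\lambda f(R,U)$ be the mean of $f(R,\tilde U)$, where $\tilde U$ independently keeps each $U_j$ with probability $\lambda$ and redraws it otherwise. This operator preserves increasing functions.

The orthogonal Hoeffding decomposition $f=\sum_J f^J$ over finite sets $J$, taken conditionally on $R$, satisfies
$$
\mathrm E(f\mid R,U_J)=\sum_{I\subset J}f^I,\qquad L_Jf=\sum_{I\supset J}f^I,\qquad T_\lambda f=\sum_J\lambda^{|J|}f^J.
$$
Define
$$
S_\lambda(f)=\mathrm E(f\,T_\lambda f)=\sum_J\lambda^{|J|}\|f^J\|^2,\qquad Mf=\sup_J2^{-|J|}\mathrm E(f\mid R,U_J).
$$

We use three standard facts. First, Hölder's inequality gives
$$
S_{\lambda^a}(f)\le S_\lambda(f)^a\,\|f\|^{2(1-a)},\qquad0<a\le1.\tag{A.1}
$$

Second, under (A2),
$$
\mathrm E\{f(R,U^i)g(R,U^{i'})\}\le S_\kappa(f)^{1/2}S_\kappa(g)^{1/2},\qquad i\ne i'.\tag{A.2}
$$
Indeed, conditional expectation from $U^i_j$ to $U^{i'}_j$ preserves constants and maps centred functions to centred functions, with norm at most $\kappa$. The tensor product of these operators maps each Hoeffding component to the corresponding one, with norm at most $\kappa^{|J|}$. The Cauchy–Schwarz inequality then gives (A.2).

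Third, for bounded increasing $f_i\ge0$,
$$
\mathrm E\prod_i f_i(R,U^i)\le\mathrm E\prod_i f_i(R,U).\tag{A.3}
$$
For indicators of upper intervals in one coordinate, this says that an intersection is no more likely than its least likely member. Linearity extends it to increasing functions of one coordinate. For finitely many coordinates, condition on everything except $(U^1_j,\dots,U^d_j)$ and replace this vector by $(U_j,\dots,U_j)$, one $j$ at a time. In general, apply this to the increasing functions $\mathrm E(f_i\mid R,U_j,|j|\le n)$ and use martingale convergence. We call these last two steps the *replacement argument*.

The second inequality of the next lemma is a version of the global hypercontractivity of Keevash et al. (2024). We prove it in the form needed here.

**Lemma A.1.** *Let $A$ be any event with $\mu=\Pr(A)>0$, and let $b=\mathrm E(M\mathbf 1_A\mid A)$. Then*
$$
\mu b^2\le S_{1/3}(\mathbf 1_A),\qquad S_{1/9}(\mathbf 1_A)\le2\mu b^{1/5}.
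$$

*Proof.* Since $\sum_{I\subset J}3^{|I|}=4^{|J|}$, the Cauchy–Schwarz inequality gives $(Mf)^2\le\sum_I3^{-|I|}(f^I)^2$ for $f\ge0$. Hence $\mu b^2\le\|M\mathbf 1_A\|^2\le S_{1/3}(\mathbf 1_A)$.

For the second inequality we first show that
$$
0\le f\le1\ \text{ and }\ Mf\le\zeta\quad\Longrightarrow\quad\mathrm E(T_{1/9}f)^4\le\zeta\,\mathrm Ef.\tag{A.4}
$$
Let $g=x+\phi$ be a bounded function of one coordinate with values in a Hilbert space, where $x=\mathrm Eg$. Expanding the square of $|x|^2+\frac23\langle x,\phi\rangle+\frac19|\phi|^2$ gives
$$
\mathrm E|T_{1/3}g|^4\le|x|^4+\tfrac{10}9|x|^2\,\mathrm E|\phi|^2+\tfrac2{81}\mathrm E|\phi|^4\le(\mathrm E|g|^2)^2+\mathrm E|\phi|^4.
$$
For functions of $n$ coordinates, induction conditionally on $R$ then gives
$$
\mathrm E|T_{1/3}g|^4\le\sum_J\mathrm E\big[\{\mathrm E(|L_Jg|^2\mid R,U_J)\}^2\big].\tag{A.5}
$$
For the induction step, apply the one-coordinate bound to $U_n$. In the first term, regard $g$ as a function of the other coordinates with values in the $L^2$ space of $U_n$; this yields the sets $J\not\ni n$. In the second term, fix $U_n$ and apply the induction hypothesis to $L_{\{n\}}g$; this yields the sets $J\ni n$.

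Let $f$ in (A.4) depend on finitely many coordinates, and take $g=T_{1/3}f$. Then $L_Jg$ is obtained from $3^{-|J|}L_Jf$ by applying noise outside $J$, which is an $L^2$ contraction given $(R,U_J)$. Also $L_Jf=\sum_{I\subset J}\pm E_{J\setminus I}f$, and
$$
\mathrm E\{(E_{J\setminus I}f)^2\mid R,U_J\}\le\mathrm E(f\mid R,U_I)\le2^{|I|}\zeta.
$$
The triangle inequality gives
$$
\mathrm E\{(L_Jg)^2\mid R,U_J\}\le\{(1+\sqrt2)/3\}^{2|J|}\zeta\le\zeta.
$$
Moreover, $\sum_J\|L_Jg\|^2=\sum_I(2/9)^{|I|}\|f^I\|^2\le\mathrm Ef$. So (A.5) gives (A.4). The hypotheses of (A.4) pass to $\mathrm E(f\mid R,U_j,|j|\le n)$, and the general case follows by bounded convergence.

Now put $G=A\cap\{M\mathbf 1_A\le\zeta\}$. On the event $\{2^{-|J|}\Pr(A\mid R,U_J)>\zeta\}$ we have $\Pr(G\mid R,U_J)=0$. Thus $M\mathbf 1_G\le\zeta$. By Hölder's inequality, (A.4) and Markov's inequality,
$$
S_{1/9}(\mathbf 1_A)\le\mathrm E(\mathbf 1_A\,T_{1/9}\mathbf 1_G)+\Pr(A\setminus G)\le\mu\zeta^{1/4}+\mu b/\zeta.
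$$
Take $\zeta=b^{4/5}$. ∎

**Lemma A.2.** *Under (A1) there are an integer $m$ and a number $\lambda\in(0,1/3]$, depending only on $(d,\theta)$, such that for all bounded increasing $f_i\ge0$,*
$$
\mathrm E\prod_{i=1}^d f_i(R,U^i)^m\ge\mathrm E\prod_{i=1}^d\{T_\lambda f_i(R,U)\}^m.
$$

*Proof.* Noise in one coordinate preserves monotonicity in the others. By the replacement argument it therefore suffices to treat one coordinate.

Let $(V_1,\dots,V_d)$ be the innovations at that coordinate, and let $V$ be uniform. If some $f_i$ has mean zero, the right side vanishes. Otherwise normalize so that $\mathrm Ef_i(V)=1$, and put
$$
\phi_i=f_i-1,\qquad H=\prod_if_i(V_i),\qquad G=\prod_if_i(V),\qquad\alpha_\pm=\max_i\|\phi_i^\pm\|.
$$
Fix an integer $m\ge64d^4/\theta$. For $x\ge-1$ let $r(x)=(1+x)^m-1-mx$, and put $\Delta=\mathrm E\,r(H-1)$. We use three elementary bounds:

- $r(x)\ge(m-1)x^2$ for all $x\ge-1$;
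- $r(x)\ge m^2x^2/4$ for $x\ge0$;
- $r(x)\le m^2x^2$ for $-1\le x\le0$.

*Step 1: positive parts.* We have $H\ge\prod_if_i(\min_kV_k)$. By (A1), $\mathrm E\psi(\min_kV_k)\ge\theta\,\mathrm E\psi(V)$ for every nondecreasing $\psi\ge0$. Therefore
$$
\Delta\ge\theta\,\mathrm E\,r\{(G-1)^+\}\ge\tfrac14\theta m^2\|(G-1)^+\|^2.\tag{A.6}
$$
Write $G=f_i(V)g(V)$. The function $g$ is nondecreasing, and $\mathrm Eg\ge1$ by Chebyshev's association inequality. The map $(x,y)\mapsto\{(xy-1)^+\}^2$ is supermodular on $[0,\infty)^2$, so its mean does not increase when $g(V)$ is replaced by an independent copy. It is also convex and nondecreasing in $y$. Jensen's inequality thus gives $\|(G-1)^+\|\ge\|\phi_i^+\|$, and
$$
\alpha_+\le\frac2m\sqrt{\Delta/\theta}.\tag{A.7}
$$

*Step 2: negative parts.* Put $\Sigma^\pm=\sum_i\phi_i^\pm(V_i)$. We claim that
$$
\phi_i^-(V_i)\le|H-1|+2\Sigma^+.
$$
This is clear if $\Sigma^+\ge1/2$, because $\phi_i^-\le1$. Otherwise it follows from
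$$
H\le\{1-\phi_i^-(V_i)\}e^{\Sigma^+}\le1-\phi_i^-(V_i)+2\Sigma^+.
$$
By the claim, (A.7) and the choice of $m$,
$$
\alpha_-\le\sqrt{\Delta/(m-1)}+2d\alpha_+\le2\sqrt{\Delta/m}.\tag{A.8}
$$

*Step 3: the left side.* Since $f_i=(1+\phi_i^+)(1-\phi_i^-)$, we have $H\ge(1+\Sigma^+)(1-\Sigma^-)$. Also $\mathrm E\Sigma^+=\mathrm E\Sigma^-$. Hence $\mathrm EH\ge1-d^2\alpha_+\alpha_-$, and
$$
\mathrm EH^m=1+m(\mathrm EH-1)+\Delta\ge1+\Delta\Big(1-\frac{4d^2}{\sqrt{\theta m}}\Big)\ge1+\frac\Delta2.\tag{A.9}
$$

*Step 4: the moment of $G$.* Put $\Sigma=\sum_i\phi_i(V)$, which has mean zero. If $\Sigma\le1$, then $G\le e^\Sigma\le1+\Sigma+\Sigma^2$. If $\Sigma>1$, then $G-1\le\Sigma+\{(G-1)^+\}^2$. Hence
$$
\mathrm EG-1\le d^2(\alpha_+^2+\alpha_-^2)+\|(G-1)^+\|^2.
$$
Since $(G-1)^-\le\sum_i\phi_i^-(V)$, (A.6) also gives
$$
\mathrm E\,r(G-1)\le\Delta/\theta+m^2d^2\alpha_-^2.
$$
Together with (A.6)–(A.8), these bounds show that
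$$
\mathrm EG^m-1=m(\mathrm EG-1)+\mathrm E\,r(G-1)\le K_0\Delta,
$$
where $K_0$ depends only on $(d,\theta)$.

*Step 5: the right side.* The product $\prod_i(1-\lambda+\lambda f_i)$ is a convex combination of the products $\prod_{i\in I}f_i$ over subsets $I$. The nonempty subsets have total weight at most $d\lambda$. By Chebyshev's association inequality and $\mathrm Ef_i^m\ge1$, we have $1\le\mathrm E\prod_{i\in I}f_i(V)^m\le\mathrm EG^m$. Convexity of $x^m$ yields
$$
\mathrm E\prod_i\{T_\lambda f_i(V)\}^m\le1+d\lambda K_0\Delta.
$$
Choose $\lambda=\min\{1/3,\,1/(2dK_0)\}$ and compare with (A.9). ∎

We now prove Theorem 1. Put $p=1-u$, and let
$$
A_i=\{F_t(R,U)>u\text{ for all }t\text{ with }(s_i,t)\in\mathcal D\}.
$$
These are increasing events of probability at most $p$, and their intersection is $A=A_{\mathcal T}(u)$. Moreover,
$$
p\,\chi_{\mathcal D}(u)=\Pr\{(R,U^i)\in A_i\text{ for all }i\}.
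$$
If $\mu=\Pr(A)=0$, then all terms of (4) vanish by (A.3). Otherwise $\beta_{\mathcal T}(u)=\mu b/p$, with $b$ as in Lemma A.1.

### Case 1: the lower bound

Write $\lambda=3^{-e}$ with $e\ge1$. By Lemma A.2, Jensen's inequality under $\Pr(\cdot\mid A)$, and (A.1),
$$
p\,\chi_{\mathcal D}(u)\ge\mathrm E(T_\lambda\mathbf 1_A)^{dm}\ge\mu\Big\{\frac{S_\lambda(\mathbf 1_A)}\mu\Big\}^{dm}\ge\mu\Big\{\frac{S_{1/3}(\mathbf 1_A)}\mu\Big\}^{edm}.\tag{A.10}
$$
Put $C=2edm$. Lemma A.1 and $\mu\le p$ give $\chi_{\mathcal D}(u)\ge(\mu/p)\,b^C\ge\beta_{\mathcal T}(u)^C$.

### Case 2: the upper bound

Choose $a\in(0,1]$ with $\kappa\le3^{-a}$. For $\zeta>0$ define the increasing events $B_i=\{T_{1/3}\mathbf 1_{A_i}\ge\zeta\}$. Then
$$
S_{1/3}(\mathbf 1_{A_i\setminus B_i})\le\mathrm E(\mathbf 1_{A_i\setminus B_i}T_{1/3}\mathbf 1_{A_i})\le\zeta p.
$$
By (A.1) and (A.2), for any $i'\ne i$,
$$
\Pr\{(R,U^i)\in A_i\setminus B_i,\ (R,U^{i'})\in A_{i'}\}\le\zeta^{a/2}p.
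$$
By (A.3), the probability that $(R,U^i)\in B_i$ for all $i$ is at most $\Pr(\bigcap_iB_i)$.

Given $(R,U)$, the coordinates of $\tilde U$ are independent. Increasing events of independent coordinates are positively correlated (Harris, 1960). Thus $T_{1/3}\mathbf 1_A\ge\prod_iT_{1/3}\mathbf 1_{A_i}\ge\zeta^d$ on $\bigcap_iB_i$. Since $\|T_{1/3}\mathbf 1_A\|^2=S_{1/9}(\mathbf 1_A)$, Lemma A.1 gives
$$
\Pr\Big(\bigcap_iB_i\Big)\le2\zeta^{-2d}\mu b^{1/5}\le2\zeta^{-2d}p\,\beta_{\mathcal T}(u)^{1/5}.
$$
Therefore $\chi_{\mathcal D}(u)\le d\zeta^{a/2}+2\zeta^{-2d}\beta_{\mathcal T}(u)^{1/5}$. Taking $\zeta=\beta_{\mathcal T}(u)^{1/(20d)}$ gives
$$
\chi_{\mathcal D}(u)\le(d+2)\,\beta_{\mathcal T}(u)^c,\qquad c=\frac a{40d}.
$$

Apart from (A2), this argument used only that the $A_i$ are increasing events of probability at most $p$, defined on countably many coordinates. Apply it to $n$ independent copies of the whole model and to the product events $A_i^n$, with $p^n$ in place of $p$. Both $\chi_{\mathcal D}$ and $\beta_{\mathcal T}$ are raised to the power $n$, because the supremum in (3) factorizes over the copies. Taking $n$th roots and letting $n\to\infty$ removes the factor $d+2$.

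### Case 3: the criterion (5)

Condition (5) implies $\beta_{\mathcal T}(u)\ge2^{-k}\epsilon^2$. Conversely, suppose that $\beta_{\mathcal T}(u)\ge2\epsilon$. Then $\Pr(A\cap\{M\mathbf 1_A>\epsilon\})\ge\epsilon p$. On this event, some $J$ has $|J|\le\log_2(1/\epsilon)$ and $\Pr(A\mid R,U_J)>\epsilon$. So (5) is equivalent to $\liminf\beta_{\mathcal T}(u)>0$, and (4) completes the proof. ∎

## Appendix B. Proof of the dependence properties (Markov and Gaussian dynamics)

We suppress the site and put $A=\{X_0>u\}$, $p=1-u$ and $\sigma_\lambda=S_\lambda(\mathbf 1_A)/p$. By (A.1), (A.2) and (A.10), there are positive constants $C_1$ and $a$ such that
$$
\sigma_{1/3}^{C_1}\le\chi(u)\le\sigma_\kappa\le\sigma_{1/3}^a.\tag{B.1}
$$

### Case 1: Markov dynamics (Theorem 2)

On $A\cap\{X_{-1}\le w\}$ we have $\Psi(w,U_0)>u$, and hence $\Pr(A\mid U_0)\ge1-w$. Therefore
$$
\beta(u)\ge\tfrac12(1-w)\Pr(X_{-1}\le w\mid A).
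$$
By Theorem 1, this proves the last assertion and shows that AI in space implies (6).

Conversely, assume (6). Fix $\epsilon\in(0,1)$ and put $e_j(u)=\Pr(U_{-j}\le1-\epsilon\mid X_0>u)$. We show by induction that $e_j(u)\to0$ for every $j\ge0$.

The event $B=\{\Psi(X_{-1},1-\epsilon)>u\}$ is an upper level set of $X_{-1}$. Together with $U_0>1-\epsilon$ it implies $A$, so $\Pr(B)\le p/\epsilon$. Since $A\cap\{U_0\le1-\epsilon\}\subset B$,
$$
e_0(u)\le p^{-1}\Pr(X_{-1}>1-p/\epsilon,\ X_0>1-p/\epsilon).
$$
This tends to zero because $X$ is AI in time.

Given $U_0$, the event $A$ equals $\{X_{-1}>w_u(U_0)\}$ almost surely, for some function $w_u$ with values in $[0,1]$. By stationarity,
$$
e_{j+1}(u)=\mathrm E[e_j\{w_u(U_0)\}\mid A].
$$
Given $A$ and $U_0$, the variable $X_{-1}$ is uniform on $(w_u(U_0),1)$. Hence, for every $w<1$, (6) gives
$$
\Pr\{w_u(U_0)\le w\mid A\}\le2\Pr\{X_{-1}\le(1+w)/2\mid A\}\to0.
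$$
So $e_j(u)\to0$ implies $e_{j+1}(u)\to0$.

Splitting $A$ according to whether $U_{-j}>1-\epsilon$ gives
$$
\|E_{-j}\mathbf 1_A\|\le\sqrt{\epsilon p}+\sqrt{e_j(u)p}.
$$
As $\epsilon$ is arbitrary, $\|E_{-j}\mathbf 1_A\|^2=o(p)$. This squared norm is the total weight of the Hoeffding components whose index set omits $-j$. Consequently, for every $n$,
$$
\sigma_{1/3}\le3^{-n}+p^{-1}\sum_{j=0}^{n-1}\|E_{-j}\mathbf 1_A\|^2=3^{-n}+o(1).
$$
Now (B.1) gives $\chi(u)\to0$. ∎

### Case 2: Gaussian linear dynamics (Theorem 3(a))

Condition on the set of coordinates kept by $T_\lambda$. The original and resampled sums in (7) are then standard bivariate normal, with correlation $r=\sum_ja_j^2I_j$. The $I_j$ are independent Bernoulli$(\lambda)$ variables. Thus $\sigma_\lambda=\mathrm E\psi(r)$, where $\psi(r)=\Pr(Z'>v\mid Z>v)$ for a standard normal pair with correlation $r$.

For an absolute constant $c_0>0$,
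$$
c_0e^{-v^2(1-r)}\le\bar\Phi(v\sqrt{1-r})\le\psi(r)\le\frac{\bar\Phi\{v\sqrt{2/(1+r)}\}}{\bar\Phi(v)}\le e^{-v^2(1-r)/4}.
$$
The lower bound follows by regressing $Z'$ on $Z$. The upper bound follows from $Z+Z'>2v$ and the fact that $e^{x^2/2}\bar\Phi(x)$ decreases. Taking expectations,
$$
c_0\prod_j\{\lambda+(1-\lambda)e^{-a_j^2v^2}\}\le\sigma_\lambda\le\prod_j\{\lambda+(1-\lambda)e^{-a_j^2v^2/4}\}.\tag{B.2}
$$
Put $N(v)=\sum_j\min(1,a_j^2v^2)$, which is at least $1$ for $v\ge1$. Then (B.2) gives $-\log\sigma_{1/3}\asymp N(v)$, and (B.1) gives the stated order.

The function $N(v)$ increases to the number of nonzero weights. By dominated convergence, $N(v)=o(v^2)$. Since $v^2\sim2\ell(u)$, the remaining assertions follow. ∎

### Case 3: max-stable innovations (Theorem 3(b))

**Lemma B.1.** *The maximal correlation of a max-stable pair is at most $h=\mathrm E\sqrt{\Theta_1\Theta_2}$.*

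*Proof.* Represent the pair as the componentwise maximum of $\zeta(\Theta_1,\Theta_2)$ over a Poisson process with intensity $\nu=\zeta^{-2}d\zeta\otimes\Pr(d\Theta)$. For square-integrable functionals $f,g$ of a Poisson process, Last and Penrose (2011) prove that
$$
\operatorname{cov}(f,g)=\sum_{n\ge1}\frac1{n!}\int f_ng_n\,d\nu^n,
$$
where $f_n$ is the expected $n$th difference of $f$ under the addition of $n$ points.

Let $f$ be a function of the first component. Then $f_n$ depends only on the products $\zeta_k\Theta_{1k}$, and it vanishes if one of them is zero. With the marks fixed, a change of scale shows that the integral of $f_n^2$ over the $\zeta_k$ equals $\|f_n\|^2\prod_k\Theta_{1k}$. The analogous statement holds when $g$ is a function of the second component.

The Cauchy–Schwarz inequality in the $\zeta_k$ therefore gives $\int f_ng_n\,d\nu^n\le h^n\|f_n\|\|g_n\|$. Summing over $n$ and applying Cauchy–Schwarz again gives $\operatorname{cov}(f,g)\le h\{\operatorname{var}(f)\operatorname{var}(g)\}^{1/2}$. ∎

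In the rest of this case, $c$ and $C$ denote positive constants that do not depend on $u$. Put $x_j=va_j$ and
$$
n=\#\{j:x_j\ge1\}=\frac{\log v}{\log(1/\rho)}+O(1).
$$
Since $v^2\sim2\ell(u)$, it suffices to prove that $\chi(u)=h^{n+o(n)}$. By Lemma B.1, (B.1) and (B.2),
$$
\chi(u)\le\sigma_h\le h^n\prod_{j<n}(1+h^{-1}e^{-x_j^2/4})\le Ch^n.
$$

For the lower bound, let $(\varepsilon_j,\varepsilon_j')$ be the innovation pair at lag $j$ on the normal scale. Put
$$
H(x)=\mathrm E\exp\{x(\varepsilon_0+\varepsilon_0')/2-x^2/2\}.
$$
The Jensen and Cauchy–Schwarz inequalities give $e^{-x^2/2}\le H(x)\le1$. By Fubini's theorem,
$$
H(x)=\frac14\iint xe^{x^2/2+xz+w/2}\Pr(\varepsilon_0>x+z,\ \varepsilon_0'>x+z+w/x)\,dz\,dw.
$$
As $x\to\infty$, the integrand tends to $\Phi'(z)\,e^{w/2}\,\mathrm E\min(\Theta_1,e^{-w}\Theta_2)$, whose integral is $4h$. Fatou's lemma gives $\liminf_{x\to\infty}H(x)\ge h$. It follows that
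$$
\inf_{x\ge0}H(x)>0,\qquad\prod_{j\ge1}H(x_j)\ge h^{n+o(n)}.\tag{B.3}
$$

Let $Y=\sum_{j\ge1}a_j\varepsilon_j$ and $Y'=\sum_{j\ge1}a_j\varepsilon_j'$. Define a probability measure $Q$ by
$$
\frac{dQ}{d\Pr}=\frac{\exp\{v(Y+Y')/2-\rho^2v^2/2\}}{\prod_{j\ge1}H(x_j)}.
$$
Under $Q$, the variables $D_j=x_j(\varepsilon_j-\varepsilon_j')$, $j\ge1$, are independent and symmetric, with $\mathrm E_Q\cosh(D_j/2)=1/H(x_j)$. Hence
$$
\mathrm E_QD_j^2\le8\{1/H(x_j)-1\}\le C\min(1,x_j^2).
$$
The Cauchy–Schwarz inequality also gives $\mathrm E_Q(\varepsilon_j-x_j)^2\le\sqrt3/H(x_j)\le C$. Since $\sum_ja_j<\infty$ and $\sum_{j\ge1}a_jx_j=\rho^2v$, Chebyshev's inequality shows that, for a large enough $C$, the event
$$
B=\{|Y-\rho^2v|\le C,\ \ v|Y-Y'|\le C\sqrt n\}
$$
has $Q(B)\ge1/2$ for all large $v$.

On $B$, the variable $y=\min(Y,Y')$ satisfies $y=\rho^2v+O(1)$. By (A1) and Mills' ratio, the conditional probability of a joint exceedance given the past is at least
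$$
\theta\,\bar\Phi\{(v-y)/a_0\}\ge c\,p\,e^{vy-\rho^2v^2/2}.
$$
Integrating over $B$ gives $\chi(u)\ge ce^{-C\sqrt n}\prod_{j\ge1}H(x_j)$. Now (B.3) completes the proof. ∎

### Case 4: the remaining rows of Table 1

The three normal rows follow from Theorem 3(a) and the asymptotic independence of non-degenerate Gaussian pairs. Below, $x$ is the $u$-quantile of $Z_0$.

In the first row, $Z_0=\max_{j\ge0}\rho^j\xi_{-j}$. Every exceedance is guaranteed by one innovation, so $\beta(u)\ge1/2$. The process is AD in time because $Z_0\ge\rho Z_{-1}$ and the margins are Fréchet.

In the second row, with unit exponential innovations, $\mathrm Ee^{\rho Z_0}=\prod_{j\ge1}(1-\rho^j)^{-1}<\infty$. Hence $e^{-x}\le\Pr(Z_0>x)\le e^{-x}\mathrm Ee^{\rho Z_0}$. The process is AI in time, because
$$
\Pr(Z_{-1}>x,Z_0>x)\le e^{-x}\,\mathrm E(e^{\rho Z_0};Z_0>x)=o(e^{-x}).
$$
The event $\{\xi_0>x\}$ has probability $e^{-x}$ and guarantees an exceedance, so (5) holds.

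In the last row, $Z_0=\sup_{n\ge0}\sum_{j=0}^n\xi_{-j}$. Let $\alpha>0$ solve $\mathrm Ee^{\alpha\xi_0}=1$. Lundberg's bounds state that
$$
e^{-\alpha(z+1)}\le\Pr(Z_0>z)\le e^{-\alpha z},\qquad z\ge0.
$$
Since $Z_0\ge Z_{-1}-1$, the process is AD in time. Changing $k$ innovations changes $Z_0$ by at most $2k$, so $\Pr(A\mid U_J)\le\Pr(Z_0>x-2|J|)$. Splitting at $|J|=x/4$ gives
$$
p\le\beta(u)\le\max(e^{-\alpha x/2},2^{-x/4}).
$$
Thus $-\log\beta(u)\asymp\ell(u)$, and Theorem 1 applies. ∎

## Appendix C. Proof of the dependence properties (arbitrary coupling)

### Case 1: a power rate in space (Theorem 4)

Put $a_p(z)=\Pr\{q_p(X_1)>z\}$ for $z\in(0,1)$. Then $g_p=a_p/p$ is a nonincreasing probability density. For $p'\le p$ we have $a_{p'}\le a_p$, and (B1) gives
$$
\bar C(p,p')\le\mathrm E\min\{q_p(X_1),q_{p'}(X_2)\}=\int_0^1\bar C\{a_p(z),a_{p'}(z)\}\,dz.
$$
Let $\omega(p)$ be the conditional expectation in (B3). Since $q_p$ is nondecreasing,
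$$
\int_0^1a_p(z)^{1+\tau}dz=(1+\tau)\,\mathrm E\{(1-X_1)^\tau q_p(X_1)\}=(1+\tau)\,p\,\omega(p).
$$
By Jensen's inequality, this quantity is at least $p^{1+\tau}$. Hence (B2) yields
$$
\Lambda(p,p')-\int_0^1\Lambda\{a_p(z),a_{p'}(z)\}\,dz\le2K(1+\tau)\,p\,\omega(p).\tag{C.1}
$$

We now bound the left side from below. Write $\Lambda(x,y)=\int\min(x,ye^w)\,\nu(dw)$, where
$$
\nu(\cdot)=\mathrm E\{\Theta_1;\ \Theta_1\Theta_2>0,\ \log(\Theta_2/\Theta_1)\in\cdot\}.
$$
By (B1), the pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ have the same law. We may therefore exchange the sites if necessary, so that $\nu$ charges $(0,\infty)$. The symmetric derivative of $\nu$ lies in $(0,\infty]$ at $\nu$-almost every point. So there are $w_0>0$ and $c_1>0$ such that
$$
\nu([w_0-y,w_0+y])\ge c_1y\qquad\text{for }0<y\le1.
$$

Take $p'=e^{-w_0}p$, and put $\Delta=\frac12\|g_p-g_{p'}\|_1=1-\int\min(g_p,g_{p'})$. The point $w=w_0+y$ contributes to the left side of (C.1) the amount
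$$
p\Big\{\min(1,e^y)-\int_0^1\min(g_p,e^yg_{p'})\,dz\Big\}.
$$
This amount is always nonnegative. For $|y|\le\Delta/2$ it is at least
$$
p\max(1,e^y)\,(e^{-|y|}-1+\Delta)\ge p\Delta/2.
$$
Hence the left side of (C.1) is at least $c_1p\Delta^2/4$. We conclude that
$$
\|g_p-g_{p'}\|_1=O\{\omega(p)^{1/2}\}.
$$

Let $p_n=e^{-nw_0}$. By (B3), $\sum_n\omega(p_n)^{1/2}<\infty$, so $g_{p_n}$ converges in $L^1(0,1)$. There is then $z_0>0$ such that $\int_{z_0}^1g_{p_n}\ge1/2$ for all large $n$. By monotonicity, $g_{p_n}(z_0)\ge1/2$. This means that $q_{p_n}(X_1)>z_0$ whenever $X_1>1-p_n/2$. Therefore
$$
\Pr(X_1>1-p_n,\ Y_1>1-p_n)\ge z_0p_n/2.
$$
The ratio $p_{n+1}/p_n$ is constant and the joint probability is monotone in $p$. Hence $(X_1,Y_1)$ is AD. ∎

### Case 2: Gaussian autoregression (Theorem 5)

Each $Z_i$ is a standard Gaussian autoregression. Given the past of both series up to time $t-k$, the variable $Z_i(t)$ is normal with mean $\rho^kZ_i(t-k)$ and variance $1-\rho^{2k}$.

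(a) Taking $k=1$ gives (B1). Put $v=\Phi^{-1}(1-p)$. Regressing $Z_1(t-1)$ on $Z_1(t)$ shows that, for every $\tau>0$,
$$
\omega(p)\le\bar\Phi(\rho v/2)^\tau+\bar\Phi(\rho v/2).
$$
This is bounded by a positive power of $p$ for small $p$, so (B3) holds. If (B2) held as well, Theorem 4 would make a Gaussian pair with correlation $\rho<1$ AD, which is false.

(b) Fix $x,y>0$. Let $v=x\rho^{-k}$, and for large $k$ define $v'$ by $\bar\Phi(v')=y\bar\Phi(v)$. Put
$$
\pi_v(z)=\bar\Phi\{(v-\rho^kz)/(1-\rho^{2k})^{1/2}\}.
$$
Write $(Z_1,Z_2)$ for a pair with the stationary law. Conditioning on time $t-k$ gives
$$
\Pr(Z_1>v,\ Z_2\le v')\ge\mathrm E\{\pi_v(Z_1)-\pi_{v'}(Z_2)\}^+.
$$
As $k\to\infty$, Mills' ratio gives
$$
\pi_v(z)/\bar\Phi(v)\to e^{xz-x^2/2},\qquad\pi_{v'}(z)/\bar\Phi(v)\to ye^{xz-x^2/2}.
$$
By the domain of attraction assumption, $\Pr(Z_1>v,Z_2\le v')/\bar\Phi(v)\to\mathrm E(\Theta_1-y\Theta_2)^+$. Here we may take $\Theta_2=1$ and $\log\Theta_1\sim N(-\Gamma/2,\Gamma)$. Fatou's lemma yields
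$$
e^{-x^2/2}\,\mathrm E(e^{xZ_1}-ye^{xZ_2})^+\le\mathrm E(\Theta_1;\Theta_1>y)=\bar\Phi\Big(\frac{\log y}{\sqrt\Gamma}-\frac{\sqrt\Gamma}2\Big).
$$

Suppose that $\Pr(Z_1-Z_2>b)>0$ for some $b>0$. Take $y=e^{xb}$ and let $x\to\infty$. The left side is at least $\exp\{-x^2/2-O(x)\}$. The right side is at most $\exp\{-x^2b^2/(2\Gamma)+O(x)\}$. Hence $b^2\le\Gamma$, so $Z_1-Z_2\le\sqrt\Gamma$ almost surely. Exchanging the sites completes the proof. ∎

### Case 3: verification of (B2)

For a max-stable pair, put $x'=-\log(1-x)$ and $y'=-\log(1-y)$. Then
$$
\bar C(x,y)=x+y-1+\exp\{-x'-y'+\Lambda(x',y')\}.
$$
Since $\Lambda$ is Lipschitz, the bound in (B2) holds with $\tau=1$. A Brown–Resnick spectral vector has positive and almost surely distinct components.

For the scale mixture, the copula is that of $(RW_1^a,RW_2^a)$, where $W_i=W(s_i)$ and $a=(1-\delta)/\delta\in(0,1)$. For $z_1,z_2\ge1$, its joint survivor function is
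$$
\mathrm E\min(1,W_1^a/z_1,W_2^a/z_2).
$$
Removing the $1$ from the minimum changes this by at most $\mathrm E(W_1^a/z_1-1)^+=O(z_1^{-1/a})$. Likewise, the marginal survivor function is $\mathrm E(W_i^a)/z_i+O(z_i^{-1/a})$, and it is at least $1/z_i$. Thus (B2) holds with $\Theta_i=W_i^a/\mathrm E(W_i^a)$ and $\tau=1/a-1$, provided that $\Pr(W_1\ne W_2)>0$. ∎
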